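# On the Maximizers of the Modified Likelihood and Its Jackknife Version

Claude

*Autonomous unpublished manuscript*

## Summary

Wong (1983) and Marron and Taylor (1984) proved that the cross-validation and jackknife likelihood criteria for the bandwidth of a kernel density estimator are asymptotically equivalent. This paper asks whether they select the same bandwidth. For a class of kernels containing the symmetric log-concave and Student densities, the jackknife bandwidth is never the larger, whatever the sample.

The other results concern the normal kernel, and densities which are positive and Hölder continuous of order $s$ on a compact interval and vanish elsewhere. The ratio of the two bandwidths tends to 1 in probability for every $s>0$. If $s>1/2$, it is almost surely $1-1/(2n)+o(1/n)$. At $s=1/2$ almost sure convergence can fail, and for $s<1/2$ the ratio can have lower limit 0 almost surely.

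## 1. Introduction

Given independent observations $\mathbf X=\{X_1,\dots,X_n\}$ with density $f$, write $K_\lambda(x)=\lambda^{-1}K(x/\lambda)$ and
$$f_\lambda(x,\mathbf X)=n^{-1}\sum_iK_\lambda(x-X_i).$$
Let $\mathbf X_{(i)}$ be the sample without $X_i$. The modified likelihood criterion and its jackknife version are
$$\hat R^{CV}(\lambda)=n^{-1}\sum_i\log f_\lambda(X_i,\mathbf X_{(i)}),\tag{1.1}$$
$$\hat R^{Jack}(\lambda)=n^{-1}\sum_i\Big[\log f_\lambda(X_i,\mathbf X)+\log f_\lambda(X_i,\mathbf X_{(i)})-n^{-1}\sum_j\log f_\lambda(X_i,\mathbf X_{(j)})\Big].\tag{1.2}$$
Denote their largest maximizers over all $\lambda>0$ by $\hat\lambda^{CV}$ and $\hat\lambda^{J}$.

The signs in (1.2) are those of the usual jackknife correction for excess error (Efron, 1982). Marron and Taylor print the last two terms with the opposite signs. For the normal kernel that expression tends to $+\infty$ as $\lambda\to0$, so it has no maximizer.

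Wong compared the criteria at a fixed $\lambda$. Marron and Taylor objected that it is the maximizers which matter, and proved almost sure equivalence uniformly for $\lambda$ between $n^{-1/2+\beta}$ and $n^{-\beta}$. But their objection applies to the uniform theorem too. Over that range both criteria tend to the constant $\int f\log f$, so closeness of the criteria does not locate the maximizers. It therefore remains to ask whether
$$\hat\lambda^J/\hat\lambda^{CV}\to1,\tag{1.3}$$
and in which mode of convergence.

Section 2 shows that (1.3) can fail almost surely under the assumptions of Marron and Taylor. Section 3 gives the ordering of the two bandwidths, convergence in probability, and the exact size of the gap in regular cases.

Expansions of (1.1) into bias and variance terms are due to Hall (1987) and van Es (1991), as is the order $n^{-1/2}$ of its maximizer when $f$ has jumps. Hall and Marron (1991) studied multiple local optima in least squares cross-validation. The closest comparison of two selectors appears to be that of Wilson, Kasy and Mackey (2020). For regularized parametric estimators, under curvature and identifiability conditions, they show that cross-validation and its Newton step and infinitesimal jackknife approximations select fits within $O(1/n)$ of each other. Their conditions do not cover kernel density estimation, and no earlier comparison of the maximizers of (1.1) and (1.2) seems to exist.

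## 2. Counterexample

For $0<s\le1$, let $\mathcal H_s$ consist of the densities which vanish off $[0,1]$ and are positive and Hölder continuous of order $s$ on $[0,1]$. These densities, with the normal kernel, satisfy the assumptions of Marron and Taylor.

**Theorem 1:** *Let $K$ be the standard normal density.*

*(i) For each $\eta>0$ there is an $f\in\mathcal H_{1/2}$ with $\liminf\hat\lambda^J/\hat\lambda^{CV}\le\eta$ a.s.*

*(ii) There is an $f$, belonging to $\mathcal H_s$ for every $s<1/2$, with $\liminf\hat\lambda^J/\hat\lambda^{CV}=0$ a.s.*

The examples are
$$f(x)=1+\sum_{k\ge1}A_k\omega_k^{-1/2}\sin\omega_kx,\qquad0\le x\le1.\tag{2.1}$$
Here the $\omega_k$ are multiples of $2\pi$ with $\omega_{k+1}\ge e^{\omega_k}$, and $1\le A_k\le\log\omega_k$. The first frequency is taken so large that $1/2\le f\le3/2$. For (i), $A_k$ is a large constant. For (ii), $A_k$ takes every positive integer value infinitely often. The Hölder properties follow from
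$$|f(x)-f(y)|\le\sum_kA_k\omega_k^{-1/2}\min(2,\omega_k|x-y|).$$

The idea behind the proof is as follows. When $n$ is of order $\omega_k^2$, the function $n\hat R^{CV}$ has two peaks. One resolves the $k$th wave, and the other smooths it away. As observations arrive, the difference in their heights passes from negative to positive, in steps of typical size $n^{-1/4}$.

The jackknife favors the first peak by an amount of order $n^{-1/2}$, so the selectors disagree if the difference lands in an interval of that length. A single crossing will almost always miss this interval. However, the difference returns to the neighborhood of zero about $n^{1/4}$ times, which is just often enough.

## 3. Positive Results

The direction of the disagreement in Section 2 is the only one possible. In the next theorem, both criteria are set to $-\infty$ when some $f_\lambda(X_i,\mathbf X_{(i)})$ vanishes.

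**Theorem 2:** *Let $K$ be a bounded symmetric density, nonincreasing on $[0,\infty)$, with $\log K(e^t)$ concave in $t$. For every sample of size $n\ge2$, the difference $\hat R^{Jack}-\hat R^{CV}$ is nonnegative and nonincreasing in $\lambda$ wherever the criteria are finite. Consequently $\hat\lambda^J\le\hat\lambda^{CV}$ whenever both exist.*

For the normal kernel the maximizers exist almost surely when $n\ge4$.

**Theorem 3:** *Let $K$ be standard normal and $f\in\mathcal H_s$ for some $s>0$. There is a $c>0$ such that, for every $\varepsilon>0$,*
$$P\big[\hat\lambda^{CV}\ge(1+\varepsilon)\hat\lambda^J\big]=O(n^{-c}).$$
*In particular, (1.3) holds in probability.*

The almost sure behavior depends on Wong's limit $\int f\log(f*K_\lambda)$, through
$$B(\lambda)=\int f\log f-\int f\log(f*K_\lambda).$$

**Theorem 4:** *Under the assumptions of Theorem 3, suppose that $B$ is regularly varying at 0 with index $\gamma$. Then $0<\gamma\le1$ and, almost surely,*
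$$\hat\lambda^{CV}=n^{-1/(1+\gamma)+o(1)},\qquad\frac{\hat\lambda^J}{\hat\lambda^{CV}}=1-\frac1{(1+\gamma)n}+o\Big(\frac1n\Big).$$
*If $s>1/2$, the hypothesis on $B$ holds with $\gamma=1$.*

Thus in regular cases the jackknife changes the bandwidth by the same factor, to first order, as replacing $n$ by $n+1$ in $n^{-1/(1+\gamma)}$. Theorems 1 and 4 together show that, for the normal kernel, *(1.3) holds almost surely throughout $\mathcal H_s$ if and only if $s>1/2$.*

## Appendix: Proof of Theorems

Write $\ell=\ell_n=n\hat R^{CV}$ and $D=D_n=n(\hat R^{Jack}-\hat R^{CV})$. The counterexample is treated last.

### Proof of Theorem 2

Put $w_{ij}=K_\lambda(X_i-X_j)/\sum_kK_\lambda(X_i-X_k)$ and $\varphi(w)=-\log(1-w)-w$. Since $\sum_jw_{ij}=1$ and
$$f_\lambda(X_i,\mathbf X_{(j)})/f_\lambda(X_i,\mathbf X)=n(1-w_{ij})/(n-1),$$
it follows that
$$D=n^{-1}\sum_{i,j}\varphi(w_{ij})-n\varphi(1/n).\tag{A.1}$$
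Convexity of $\varphi$ gives $D\ge0$.

Let $\lambda<\lambda'$. By assumption, $K(u/\lambda)/K(u/\lambda')$ is nonincreasing in $u\ge0$ wherever it is defined. Fix $i$, and list the indices $j$ in order of increasing $|X_i-X_j|$. Both weight vectors are then nonincreasing, and $w_{ij}(\lambda)-w_{ij}(\lambda')$ changes sign at most once, from positive to negative. So the first vector majorizes the second, and its sum $\sum_j\varphi(w_{ij})$ is at least as large (Marshall and Olkin, 1979). Hence $D$ is nonincreasing.

If $\hat\lambda^J>\hat\lambda^{CV}$, this would give $\ell(\hat\lambda^J)\ge\ell(\hat\lambda^{CV})$, contrary to the definition of $\hat\lambda^{CV}$. ∎

### Preliminaries

From now on $K$ is normal and $f\in\mathcal H_s$, with $s\le1/2$ unless stated otherwise. Positive constants $c,C$ may depend on $f$ and may change from line to line. Let $F$ and $F_n$ be the true and empirical distribution functions, and put
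$$g=f*K_\lambda,\quad\hat f=f_\lambda(\cdot,\mathbf X),\quad\hat f_i=f_\lambda(X_i,\mathbf X_{(i)}),\quad e_i=\hat f_i/g(X_i)-1,$$
$$\sigma=|n\lambda|^{-1/2},\quad\delta=\sigma+|\lambda|^s,\quad v=\tfrac12\int K^2,\quad d(x)=\min(x,1-x).$$

A statement holds *overwhelmingly* if it fails with probability $O(n^{-m})$ for every $m$. It then holds for all large $n$ almost surely. Write $T\prec a$, or $T=O_\prec(a)$, if for each $\varepsilon>0$ the bound $|T|\le n^\varepsilon a$ holds overwhelmingly, simultaneously for all parameter values under consideration. The sums and integrals below are Hölder continuous in their parameters, with constants polynomial in $n$. So bounds for single parameter values extend to all of them by a partition of polynomial size, as in Marron and Taylor.

Besides Bernstein's inequality, the following rule is used. Suppose $|T(\mathbf X)|\le n^C$ and $a\ge n^{-C}$, and that replacing any one observation by an independent copy changes $T$ by $O_\prec(a)$. Then
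$$T-ET\prec a\sqrt n.\tag{A.2}$$
Indeed, the Doob martingale differences $d_j$ of $T$ have $L^m$ norms $O(n^\varepsilon a)$. For $m\ge2$, Burkholder's (1973) inequality gives $\|T-ET\|_m\le C_m(\sum\|d_j\|_m^2)^{1/2}$.

Derivatives will be controlled by Cauchy's estimates, so complex arguments are allowed. Let
$$S=\{\lambda:n^{-1+s/2}\le|\lambda|\le2,\ |\arg\lambda|\le\eta_0\},\qquad x\in[0,1],\qquad|z-x|\le\eta_0|\lambda|.$$
For real $y$,
$$|K_\lambda(z-y)-K_{|\lambda|}(x-y)|\le C\eta_0K_{2|\lambda|}(x-y).$$
Hence, for a small fixed $\eta_0$, $g(z)$ stays in a compact subset of the right half-plane. Bernstein's inequality gives, on $S$,
$$\hat f(z)-g(z)\prec\sigma,\qquad e_i\prec\sigma,\qquad n^{-1}\sum_i|K_\lambda(z-X_i)|\prec1.\tag{A.3}$$
So overwhelmingly all the logarithms below are analytic.

Define $h_\lambda=\log g+K_\lambda*(f/g)-1$. By Hölder continuity and the normal tail bound,
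$$|g(z)-f(x)|+|K_\lambda*(f/g)(z)-1|+|h_\lambda(z)-\log f(x)|\le C\big(|\lambda|^s+e^{-d(x)/|\lambda|}\big).\tag{A.4}$$

Next,
$$B(\lambda)=\int_0^1\big[f\log(f/g)-f+g\big]+\int_{\mathbb R\setminus[0,1]}g.\tag{A.5}$$
Thus $|B(\lambda)|\le C(|\lambda|+\|f-g\|_2^2)$, and for real $\lambda$ the two sides have the same order. Use (A.4), Plancherel's identity and the inequality $|1-e^{-\lambda^2u^2/2}|\le C(1-e^{-|\lambda|^2u^2/2})$. This gives, for $0<|\lambda|\le2$ and $|\arg\lambda|\le\eta_0$,
$$c|\lambda|\le B(|\lambda|)\le C|\lambda|^{2s},\qquad|B(\lambda)|\le CB(|\lambda|).\tag{A.6}$$

**Lemma 1:** *Put $\ell^0=\sum\log f(X_i)$. Uniformly on $S$,*
$$\ell^0-\ell(\lambda)=nB(\lambda)+v/\lambda+O_\prec\big(n^{-c}(n|\lambda|+|\lambda|^{-1})\big),\tag{A.7}$$
$$D(\lambda)=v/(n\lambda)+O_\prec(\sigma^2\delta).\tag{A.8}$$
*Moreover, overwhelmingly $cn^{s-1}\le\hat\lambda^J\le\hat\lambda^{CV}\le Cn^{-s}$.*

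*Proof.* By (A.3),
$$\ell=\sum h_\lambda(X_i)+T_1-\tfrac12T_2+O_\prec(n\sigma^3),$$
where $T_1=\sum[e_i-K_\lambda*(f/g)(X_i)+1]$ and $T_2=\sum e_i^2$.

The terms of $T_1$ which involve $X_j$ are $e_j$ and
$$(n-1)^{-1}\sum_{i\ne j}K_\lambda(X_i-X_j)/g(X_i)-K_\lambda*(f/g)(X_j).$$
Both are $O_\prec(\sigma)$. By (A.3), replacing $X_j$ also changes $T_2$ by $O_\prec(\sigma)$. So (A.2) applies to both sums with $a=\sigma$.

Now $ET_1=0$ and $ET_2=\frac n{n-1}\big(\int f\,(f*K_\lambda^2)/g^2-1\big)$. As in (A.4),
$$\int f\,(f*K_\lambda^2)/g^2=(2v/\lambda)\big(1+O(|\lambda|^s)\big).\tag{A.9}$$
By (A.4) and Bernstein's inequality, $\sum(h_\lambda-\log f)(X_i)=-nB+O_\prec(\sqrt n|\lambda|^s)$, and likewise $\sum[K_\lambda*(f/g)(X_i)-1]\prec\sqrt n|\lambda|^s$. Therefore
$$\sum e_i\prec\sqrt n\,\delta,\qquad\sum e_i^2=2v/\lambda+O_\prec(\delta/|\lambda|),\tag{A.10}$$
and the error in (A.7) is $O_\prec(\sqrt n|\lambda|^s+\delta/|\lambda|)$. Treating $|\lambda|\le n^{-1/4}$ and $|\lambda|>n^{-1/4}$ separately gives the stated form.

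Since $w_{ij}\prec\sigma^2$ and $\sum_j|w_{ij}|\prec1$,
$$\sum_j\varphi(w_{ij})=\frac{(f*K_\lambda^2)(X_i)}{2ng(X_i)^2}+O_\prec(\sigma^3).$$
Averaging over $i$ and using (A.1) and (A.9) proves (A.8).

To locate the maximizers, take $\lambda$ real. Put $a_{ij}=(X_i-X_j)^2/\lambda^2$ and $m_i=\sum_jw_{ij}a_{ij}/(1-w_{ii})$. Differentiation gives
$$\lambda\ell'=\sum_i(m_i-1),\qquad0\ge\lambda D'=\frac1n\sum_{i,j}\frac{w_{ij}\{a_{ij}-(1-w_{ii})m_i\}}{1-w_{ij}}\ge-\frac3n\sum_im_i,$$
because $w_{ij}\le1/2$ for $j\ne i$. Let $\nu_i$ be the distance from $X_i$ to its nearest neighbor. Both criteria decrease for $\lambda>1$, and both increase for $\lambda^2<(1-3/n)n^{-1}\sum\nu_i^2$. This proves that the maximizers exist.

For small $c$, the number of $i$ with $\nu_i<c/n$ has mean at most $n/4$, and a replacement changes it by a bounded amount. By (A.2), both maximizers overwhelmingly lie in $[c/n,1]$.

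Now consider $c/n\le\lambda\le n^{-1+s/2}$. Here $\ell-\ell^0\le2(T_3-n)$, where $T_3=\sum(\hat f_i/f(X_i))^{1/2}$. A replacement changes $T_3$ by $O_\prec((n\lambda)^{1/2})$, so $T_3-ET_3\prec n^{5/8}$. Conditionally on $X_i$, one has $Ee_i=0$, $Ee_i^2\asymp\sigma^2$ and $Ee_i^4\le C\sigma^4$. Hence $E|e_i|\ge c\sigma$, and by the Cauchy–Schwarz inequality
$$2\big(1-E\sqrt{1+e_i}\big)=E\big(\sqrt{1+e_i}-1\big)^2\ge(E|e_i|)^2/4\ge c\sigma^2.$$
Since $\int\sqrt{fg}\le1$, it follows that $ET_3\le n-cn^{1-s/2}$. Also $D\prec1$, because $-\log(1-w_{ii})\le\log2+\nu_i^2/(2\lambda^2)$ and $\nu_i\prec1/n$.

So in this range $\ell$ and $\ell+D$ are overwhelmingly below $\ell^0-cn^{1-s/2}$. By (A.6)–(A.8), they are below $\ell^0-c(n\lambda+1/\lambda)$ for real $\lambda\in S$, and above $\ell^0-Cn^{1-s}$ at $\lambda=n^{-1/2}$. The last assertion follows. ∎

If a further observation is placed at $z$, then $\ell_{n+1}(\lambda)-\ell_n(\lambda)$ equals
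$$\psi_\lambda(z)=\log\hat f(z)+\sum_i\log\Big(1+\frac{K_\lambda(z-X_i)}{(n-1)\hat f_i}\Big)-n\log\frac n{n-1}.\tag{A.11}$$
Put $L=2K-K*K$.

**Lemma 2:** *Uniformly in $\lambda\in S$, $x$ and $z$,*
$$\psi_\lambda(z)=h_\lambda(z)+O_\prec(\sigma).\tag{A.12}$$
*If also $d(x)\ge|\lambda|\log n$, then*
$$\psi_\lambda(z)=h_\lambda(z)+\frac{L_\lambda*(F_n-F)(z)}{f(x)}+O_\prec(\sigma\delta)=\log f(x)-1+\frac{L_\lambda*F_n(z)}{f(x)}+O_\prec(\delta^2).\tag{A.13}$$

*Proof.* Put $N=\hat f-g$. Expand (A.11), using (A.3) and $\hat f_i=\hat f(X_i)+O_\prec(\sigma^2)$. This gives
$$\psi_\lambda(z)-h_\lambda(z)=\frac{N(z)}{g(z)}+\int\frac{K_\lambda(z-y)}{g(y)}\,d(F_n-F)(y)-\int\frac{K_\lambda(z-y)N(y)}{g(y)^2}\,dF_n(y)+O_\prec(\sigma^2),$$
which implies (A.12).

The last integrand, and $|\lambda|$ times its derivative, are $O_\prec(\sigma K_{3|\lambda|}(x-y))$. Moreover,
$$(F_n-F)(y)-(F_n-F)(x)\prec\{(|y-x|+|\lambda|)/n\}^{1/2}.$$
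Integration by parts on $[0,1]$ therefore allows $F_n$ to be replaced by $F$ in the last integral, with error $O_\prec(\sigma^2)$.

When $d(x)\ge|\lambda|\log n$, replace $g(z)$ and $g(y)$ by $f(x)$ in the denominators, and $dF(y)$ by $f(x)\,dy$ in the last integral. By (A.4), and Bernstein's inequality for the middle term, the error is $O_\prec(\sigma|\lambda|^s)$. What remains is $(2N-K_\lambda*N)(z)/f(x)$, which proves the first equality in (A.13). The second follows from
$$\log g(z)=\log f(x)+g(z)/f(x)-1+O(|\lambda|^{2s}),$$
$$K_\lambda*(f/g)(z)-1=(g-K_\lambda*g)(z)/f(x)+O(|\lambda|^{2s}).\qquad∎$$

### Proof of Theorem 3

A near tie creates a corner, or nearly one, in the maximum of $\ell$ as a function of one observation. The argument bounds the total size of these corners. It is a quantitative relative of the proof in Kim and Pollard (1990) that a Gaussian process has a unique maximizer.

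Cover $[cn^{s-1},Cn^{-s}]$ by $O(\log n)$ intervals $[a,2a]$, and fix one of them. Put $\sigma=(na)^{-1/2}$, $\mathcal L=[a,Cn^{-s}]$ and $\ell^*=\max_{\mathcal L}\ell$. Call $\lambda,\lambda'\in\mathcal L$ a *separated pair* if $\lambda\le2a$ and $\lambda'\ge(1+\varepsilon)\lambda$. Let $\mathcal E$ be the event that $\ell\ge\ell^*-\sigma^2$ at both members of some separated pair.

One has $\ell(\hat\lambda^J)\ge\ell(\hat\lambda^{CV})-D(\hat\lambda^J)$, and $v<1$. By Lemma 1 it therefore suffices to prove $P(\mathcal E)=O(n^{-c})$ uniformly in $a$.

Let $I=[1/3,2/3]$ and $\partial_i=\partial/\partial X_i$. The first step is to show that overwhelmingly, for all separated pairs,
$$n^{-1}\sum_i1_I(X_i)\,|\partial_i\ell(\lambda)-\partial_i\ell(\lambda')|\ge c_\varepsilon\sigma/a.\tag{A.14}$$
Put $\Gamma=L_\lambda-L_{\lambda'}$, and apply (A.13) and Cauchy's estimate to the sample $\mathbf X_{(i)}$. Up to $O_\prec(n^{-c}\sigma/a)$, the $i$th difference in (A.14) is
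$$Y_i=(h_\lambda-h_{\lambda'})'(X_i)+\frac1{(n-1)f(X_i)}\sum_{j\ne i}\big[\Gamma'(X_i-X_j)-\Gamma'*f(X_i)\big].$$

By scaling, $\|\Gamma'\|_2^2\ge c_\varepsilon a^{-3}$. So, given $X_i\in I$, the second term has mean zero, variance at least $c_\varepsilon\sigma^2/a^2$, and fourth moment at most $C\sigma^4/a^4$. For any centered variable $W$ and constant $y$, $E|y+W|\ge E|W|/2$. Hence $E1_I(X_i)|Y_i|\ge c_\varepsilon\sigma/a$.

A replacement changes $n^{-1}\sum1_I(X_i)|Y_i|$ by $O_\prec(1/(na))$. By (A.2), this average differs from its mean by $O_\prec(\sqrt a\,\sigma/a)$. This proves (A.14).

Next, (A.4), (A.12) and Cauchy's estimates give an overwhelming event $\Omega_i$, depending only on $\mathbf X_{(i)}$, on which
$$|\partial_i\ell(\lambda)|+|\partial_i^2\ell(\lambda)|\le Q:=n^{-c}a^{-2}$$
for all $\lambda\in\mathcal L$ and all positions of $X_i$ in $[1/4,3/4]$. Write $\ell_i^*(x)$ for $\ell^*$ with $X_i$ moved to $x$. Let $u=3\sigma a/c_\varepsilon$, with $c_\varepsilon$ from (A.14), and define
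$$\Delta_i(x)=\ell_i^*(x+u)+\ell_i^*(x-u)-2\ell_i^*(x)+Qu^2.$$

On $\Omega_i$, Taylor's formula at a maximizing bandwidth shows that $\Delta_i\ge0$ on $I$. The integral of the second difference telescopes, and $\ell_i^*$ is $Q$-Lipschitz, so $\int_I\Delta_i\le3Qu^2$. Thus the nonnegative variable
$$T=n^{-1}\sum_i1_{\Omega_i}1_I(X_i)\Delta_i(X_i)$$
has mean $O(n^{-c}\sigma^2)$.

On $\mathcal E\cap\Omega_i$, with $X_i\in I$, use one member of the separated pair at $X_i+u$ and the other at $X_i-u$. This gives
$$\Delta_i(X_i)\ge u|\partial_i\ell(\lambda)-\partial_i\ell(\lambda')|-2\sigma^2.$$
So $T\ge\sigma^2$ when $\mathcal E$, (A.14) and all the $\Omega_i$ hold. Markov's inequality completes the proof. ∎

### Proof of Theorem 4

By (A.6), $0<\gamma\le1$. Choose $\lambda_n\le1$ with $n\lambda_nB(\lambda_n)=v$. Then $cn^{s-1}\le\lambda_n\le Cn^{-1/2}$ and $\lambda_n=n^{-1/(1+\gamma)+o(1)}$. Put
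$$\rho_n(t)=(\lambda_n/v)\{\ell^0-\ell(t\lambda_n)\},\qquad H_n(t)=(n\lambda_n/v)D(t\lambda_n).$$
The analytic functions $B(t\lambda_n)/B(\lambda_n)$ are locally bounded by (A.6), and tend to $t^\gamma$ for real $t$. Vitali's theorem and Lemma 1 show that, almost surely,
$$\rho_n(t)\to\rho(t)=t^\gamma+1/t,\qquad H_n(t)\to1/t,$$
locally uniformly and with all derivatives.

For real $\lambda$, the error in (A.7) is uniformly $o(nB+1/\lambda)$. Also, regular variation gives $B(t\lambda_n)/B(\lambda_n)\ge ct^{\gamma/2}$ for $1\le t\le1/\lambda_n$ (Potter's bound; see Bingham, Goldie and Teugels, 1987). Hence $t^{CV}=\hat\lambda^{CV}/\lambda_n$ and $t^J=\hat\lambda^J/\lambda_n$, which minimize $\rho_n$ and $\rho_n-H_n/n$, both tend to $t_*=\gamma^{-1/(1+\gamma)}$.

Their stationarity equations give
$$\rho_n'(t^J)-\rho_n'(t^{CV})=H_n'(t^J)/n.$$
Since $\rho''(t_*)=(1+\gamma)t_*^{-3}$, the mean value theorem yields $n(t^J-t^{CV})\to-t_*/(1+\gamma)$, as required.

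For the last assertion, allow any $s\le1$ and take $\lambda$ real. On $[0,1]$ write $g=f\chi+r$, where
$$\chi(x)=\int_0^1K_\lambda(x-y)\,dy,\qquad r(x)=\int_0^1K_\lambda(x-y)\{f(y)-f(x)\}\,dy.$$
Then $r=O(\lambda^s)$ and $\int_0^1(1-\chi)=O(\lambda)$, while $\int_0^1r=0$ by symmetry. Expanding $\log(1+r/(f\chi))$ gives
$$B(\lambda)=b\lambda+\tfrac12\int_0^1\frac{r^2}f+O(\lambda^{1+s}+\lambda^{3s}),\qquad b=-\{f(0)+f(1)\}\int_0^\infty\log\Phi,\tag{A.15}$$
where $\Phi$ is the normal distribution function. If $s>1/2$, then $B(\lambda)\sim b\lambda$. ∎

### Proof of Theorem 1

The repeated returns to zero are handled by a test function argument in the manner of Lamperti (1960).

**Lemma 3:** *For each $C_0\ge1$ there is an $M$ such that, for each $\kappa>0$, there is a $p>0$ for which the following holds for all small $\sigma$. Let $Z_n$, $n_0\le n\le n_1$, be adapted to $(\mathcal F_n)$, and let $W$ be an interval. Suppose that on events $\Omega_n\in\mathcal F_n$ one has $Z_{n+1}-Z_n=U+V$, where, conditionally on $\mathcal F_n$,*
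$$|U+V|\le C_0,\quad|U|\le\sqrt\sigma,\quad|EU|+E|V|\le C_0\sigma^2,\quad EU^2\ge\sigma^2/C_0,\quad EU^4\le C_0\sigma^4,$$
$$P(Z_{n+1}\in W)\ge\kappa\sigma\quad\text{if }|Z_n|\le M\sigma.$$
*Then the probability that all the $\Omega_n$ occur, $Z_{n_0}<0$, $Z_{n_1}>C_0+1$, and no $Z_n$ lies in $W$ is at most $1-p$.*

*Proof.* Let
$$G(r)=\int_0^r\exp\Big(-\Lambda y+\sqrt{\sigma/(y+\sigma)}\Big)\,dy.$$
This function is increasing and concave, with $G'\le e$ and $-G''/G'=\Lambda+\frac12\sigma^{1/2}(r+\sigma)^{-3/2}$. For fixed $\Lambda$ and small $\sigma$, $G'$ varies by a factor of at most 3 over a distance $\sqrt\sigma$.

Suppose $r=|Z_n|>M\sigma$, and by symmetry take $Z_n=r$. Then
$$G(|r+U+V|)\le G(|r+U|)+3G'(r)|V|,$$
and $E|r+U|-r\le|EU|+2EU^4/r^3$. For large $M$, also $E[U^2;|U|\le r/2]\ge\sigma^2/(2C_0)$. Use Taylor's formula when $|U|\le r/2$, and concavity otherwise. With $c$ an absolute constant, this gives
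$$EG(|Z_{n+1}|)-G(r)\le G'(r)\sigma^2\Big\{3C_0+2C_0\sigma^2r^{-3}-\frac c{C_0}\big(\Lambda+\sigma^{1/2}r^{-3/2}\big)\Big\}.$$
Since $\sigma^2r^{-3}\le M^{-3/2}\sigma^{1/2}r^{-3/2}$, the right side is negative once $M$ and $\Lambda$ are large in terms of $C_0$. If instead $r\le M\sigma$, the left side is at most $eE|U+V|\le6C_0\sigma$.

Put $H=6C_0/\kappa$, and start at the first time that $|Z_n|\le C_0$. Consider the process $H+G(|Z_n|)$, set to zero from the next visit to $W$ onward. Stop it when $|Z_n|>C_0+1$, or $\Omega_n$ fails, or $n=n_1$. It is a nonnegative supermartingale, because when $r\le M\sigma$ the expected loss from a visit to $W$ is at least $H\kappa\sigma=6C_0\sigma$.

On the event in the lemma the process does start, since the steps are at most $C_0$, and it ends above $H+G(C_0+1)$. So that event has probability at most $\{H+G(C_0)\}/\{H+G(C_0+1)\}$. This is bounded away from 1, because $G\le e/\Lambda$ and $G(C_0+1)-G(C_0)\ge e^{-\Lambda(C_0+1)}$. ∎

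Now let $f$ be given by (2.1), and take $s=2/5$. It suffices to show that, if $A$ is large and $A_k=A$ for infinitely many $k$, then
$$\liminf\hat\lambda^J/\hat\lambda^{CV}\le C_1/A\quad\text{a.s.},\tag{A.16}$$
with $C_1$ absolute. Let $k\to\infty$ through these values, and write $\omega=\omega_k$. Other constants may depend on $A$. By the growth of the frequencies,
$$f(y)-f(x)=A\omega^{-1/2}(\sin\omega y-\sin\omega x)+O\big((|y-x|+\omega^{-1})\log\omega\big)\tag{A.17}$$
for $x,y\in[0,1]$.

*Step 1: the two peaks.* Put $q(t)=(1-e^{-t^2/2})^2$ and $\alpha=\frac14A^2\int_0^1f^{-1}\ge A^2/4$. By (A.15), (A.17) and the Riemann–Lebesgue lemma, $\omega B(t/\omega)\to bt+\alpha q(t)$ locally uniformly. Here $b$ is absolute, since $f(0)=f(1)=1$.

Let $\mu=b/\alpha$ and $\theta=v\omega^2/(\alpha n)$. As in the proof of Theorem 4, overwhelmingly
$$\frac\omega{\alpha n}\{\ell^0-\ell_n(t/\omega)\}=\rho_\theta(t)+o(1),\qquad\rho_\theta(t)=\mu t+\frac\theta t+q(t),\tag{A.18}$$
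with two derivatives in $t$, locally uniformly in $t$ and $\theta$.

First take $\mu=0$. Then $t^2\rho_\theta'(t)=\pi(t)-\theta$, where
$$\pi(t)=2t^3e^{-t^2/2}(1-e^{-t^2/2}).$$
This function vanishes at $0$ and $\infty$, and $(\log\pi)''<0$. So for $\theta<\max\pi$, the function $\rho_\theta$ falls to a nondegenerate local minimum at a point $t_1(\theta)$, rises, and then falls to 1. Its value at $t_1(\theta)$ increases strictly and continuously with $\theta$, from 0 to a number exceeding 1. Let $\theta_0$ be the point where this value is 1.

Choose a small compact interval $I_1$ about $t_1(\theta_0)$, and then $\theta_-<\theta_0<\theta_+$ close to $\theta_0$. For small $\mu>0$ and $\theta\in[\theta_-,\theta_+]$, the function $\pi(t)+\mu t^2-\theta$ has exactly three zeros. Two are near those of $\pi-\theta$, and the third is near $\sqrt{\theta/\mu}$.

Thus, for large $A$, $\rho_\theta$ has exactly two local minima. They are interior to $I_1$ and to $I_2=[\frac12\sqrt{\theta_0/\mu},\,2\sqrt{\theta_0/\mu}]$, and $\rho_\theta''>0$ on both intervals. The value at the second is $1+O(\sqrt\mu)$. So the second is strictly lower at $\theta_+$, and the first is strictly lower at $\theta_-$.

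Let $n_0\le n\le n_1$ be the range in which $\theta\in[\theta_-,\theta_+]$. From here on put $\sigma=\omega^{-1/2}$. In this range $n\asymp\omega^2$, and for $\lambda\asymp1/\omega$ one has $(n\lambda)^{-1/2}\asymp\sigma$ and $\delta\asymp\sigma^{4/5}$. All the estimates which follow hold on an overwhelming event $\Omega_n$ determined by $X_1,\dots,X_n$.

Let $\lambda_1$ and $\lambda_2$ maximize $\ell_n$ on $I_1/\omega$ and $I_2/\omega$, and set
$$Z_n=\ell_n(\lambda_1)-\ell_n(\lambda_2).$$
Then $Z_{n_0}\le-c\omega$ and $Z_{n_1}\ge c\omega$. By Lemma 1, (A.6) and (A.18), both selected bandwidths lie in $(I_1\cup I_2)/\omega$. By (A.8), the values of $D_n$ on $I_1/\omega$ exceed those on $I_2/\omega$ by at least $c_0\sigma^2$, for some $c_0>0$.

Hence, if $Z_n\in W:=(-c_0\sigma^2,0)$, then $\hat\lambda^J\in I_1/\omega$ while $\hat\lambda^{CV}\in I_2/\omega$, and their ratio is at most $C_1/A$. It remains to check the hypotheses of Lemma 3.

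*Step 2: the increments.* Put $\xi=\psi_{\lambda_1}-\psi_{\lambda_2}$. On each interval, the second derivative of $\ell_n(t/\omega)$ is below $-c\omega$. Therefore
$$Z_{n+1}-Z_n=\xi(X_{n+1})+O\Big(\sigma^2\sup_{t\in I_1\cup I_2}|\partial_t\psi_{t/\omega}(X_{n+1})|^2\Big).$$
By (A.4), (A.12) and Cauchy's estimate,
$$|\xi(x)|+\sup_t|\partial_t\psi_{t/\omega}(x)|\le Ce^{-c\omega d(x)}+\sigma^{3/4}.$$
Let $J=\{x:d(x)\ge\omega^{-1}\log^2\omega\}$ and $U=(\xi1_J)(X_{n+1})$, and let $V$ be the rest of the increment. Then $|U+V|\le C$, $|U|\le\sqrt\sigma$ and $E|V|\le C\sigma^2$. Moreover $V=o(\sigma^2)$ uniformly when $X_{n+1}\in J$.

To bound the mean, integrate (A.11) against $f$, for $\lambda=\lambda_1$ or $\lambda_2$. Applying (A.5) with $\hat f$ in place of $g$ gives
$$\int f\log\hat f=\int f\log f+O(\sigma^2).$$
Indeed, $\|g-f\|_2^2\le CB=O(\sigma^2)$. The mass of $\hat f$ outside $[0,1]$ is $O(\sigma^2)$ by Bernstein's inequality. And $\int_0^1(\hat f-g)^2=O(\sigma^2)$ by (A.2) with $a=\sigma/n$.

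By (A.10), the integral of the sum in (A.11) is
$$(n-1)^{-1}\sum_i(1+e_i)^{-1}+O(\sigma^2)=1+O(\sigma^2).$$
Thus $\int\xi f=O(\sigma^2)$, and so $|EU|\le C\sigma^2$.

*Step 3: the fourth moment.* Put $\Gamma=L_{\lambda_1}-L_{\lambda_2}$ and $\Xi=\Gamma*F_n$. By (A.13) and Cauchy's estimate, uniformly on $J$,
$$\xi=\Xi/f+o(\sigma),\qquad\xi'=\Xi'/f+o(\sigma\omega).\tag{A.19}$$
The bounds on $\Xi$ will be proved simultaneously for all nonrandom $\lambda_1\in I_1/\omega$ and $\lambda_2\in I_2/\omega$. They then apply to the maximizers.

Since $\int\Gamma=0$, (A.17) gives $E\Xi^{(j)}=O(\sigma\omega^j)$ on $J$ for $j=0,1,2$. The fourth central moments are $O(\sigma^4\omega^{4j})$. By (A.2) with $a=\sigma^3/n$,
$$\int_J|\omega^{-j}\Xi^{(j)}|^4\le C\sigma^4,\qquad j=0,1,2.\tag{A.20}$$
In particular, $EU^4\le C\sigma^4$.

*Step 4: the chance of landing in a short interval.* Fix $M'\ge1$, and place $\lfloor\omega/3\rfloor$ consecutive cells $[x_j,x_{j+1}]$ of length $1/\omega$ in $[1/3,2/3]$.

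The vector $\sigma^{-1}(\Xi(x_j),-\Xi(x_{j+1}))$ is a sum of independent terms of size $O(\sigma)$, and its mean is bounded. The eigenvalues of its covariance matrix are bounded away from 0 and $\infty$. This follows from compactness of $I_1\times I_2$, since a nonzero $L^2$ function and a translate of it are linearly independent. By the central limit theorem, both coordinates exceed $2M'+1$ with probability at least $c_{M'}$.

Take a Lipschitz function with values in $[0,1]$ which equals 1 on this quadrant and vanishes unless both coordinates exceed $2M'$. A replacement changes its sum over the cells by $O(\sigma)$. By (A.2), the sum is within $O_\prec(\sqrt\omega)$ of its mean. Now use (A.19) and $f\le3/2$. It follows that $\xi$ passes from above $M'\sigma$ to below $-M'\sigma$ in at least $c_{M'}\omega$ cells.

On each cell, $\sup|\Xi'|\le\omega\int|\Xi'|+\int|\Xi''|$. By (A.20), these suprema sum to $O(\sigma\omega^2)$. So $|\xi'|\le C_{M'}\sigma\omega$ on at least half of the cells just found. In each of those, the preimage under $\xi$ of an interval $W'\subset[-M'\sigma,M'\sigma]$ has measure at least $|W'|/(C_{M'}\sigma\omega)$. Hence
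$$P\big(X_{n+1}\in J,\ U\in W'\mid X_1,\dots,X_n\big)\ge c_{M'}|W'|/\sigma.\tag{A.21}$$

With $M'=1$ and $W'=[\sigma/2,\sigma]$, this gives $EU^2\ge c\sigma^2$. The constant $C_0$ of Lemma 3, and hence $M$, can now be fixed. If $|Z_n|\le M\sigma$, apply (A.21) with $M'=M+1$ and with $W'$ the middle third of $W-Z_n$. Since $V=o(\sigma^2)$ on $J$, the conditional probability that $Z_{n+1}\in W$ is at least $\kappa\sigma$, for some $\kappa>0$.

*Step 5: conclusion.* The probability that all the $\Omega_n$, $n_0\le n\le n_1$, occur tends to 1. By Lemma 3, the ratio of the bandwidths is at most $C_1/A$ for some $n\in[n_0,n_1]$ with probability at least $p-o(1)$, where $p$ does not depend on $k$. So the ratio is at most $C_1/A$ infinitely often with probability at least $p$.

This event is invariant under finite permutations of the observations. By the Hewitt–Savage law it has probability 1, which proves (A.16). ∎

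## References

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987), *Regular Variation*, Cambridge University Press.

Burkholder, D.L. (1973), "Distribution function inequalities for martingales", *Ann. Probab.*, 1, 19–42.

Efron, B. (1982), *The Jackknife, the Bootstrap and Other Resampling Plans*, Philadelphia: SIAM.

Hall, P. (1987), "On Kullback–Leibler loss and density estimation", *Ann. Statist.*, 15, 1491–1519.

Hall, P. and Marron, J.S. (1991), "Local minima in cross-validation functions", *J. Roy. Statist. Soc. B*, 53, 245–252.

Kim, J. and Pollard, D. (1990), "Cube root asymptotics", *Ann. Statist.*, 18, 191–219.

Lamperti, J. (1960), "Criteria for the recurrence or transience of stochastic process. I", *J. Math. Anal. Appl.*, 1, 314–330.

Marron, J.S. and Taylor, R.L. (1984), "On the modified likelihood for density estimation", North Carolina Institute of Statistics, Mimeo Series #1560.

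Marshall, A.W. and Olkin, I. (1979), *Inequalities: Theory of Majorization and Its Applications*, New York: Academic Press.

van Es, A.J. (1991), *Aspects of Nonparametric Density Estimation*, CWI Tract 77, Amsterdam.

Wilson, A., Kasy, M. and Mackey, L. (2020), "Approximate cross-validation: guarantees for model assessment and selection", *Proc. AISTATS*; arXiv:2003.00617.

Wong, W.H. (1983), "A note on the modified likelihood for density estimation", *J. Amer. Statist. Assoc.*, 78, 461–463.
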